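# THE PRICE OF POINTING AT A MINIMIZER IN DUELING SUBMODULAR MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A method that minimizes a submodular function from noisy comparisons does not need a subgradient. It suffices to have a random vector whose mean satisfies the subgradient inequality at the global minimizers, up to a slack $\varepsilon$. Recent work asks whether such a minimizer-directed oracle can be much cheaper than subgradient reconstruction. We determine its price, expected comparisons times second moment, when the guarantee must hold on every call. For sigmoid feedback with known, fixed slope and range $R$, and $\varepsilon\le R/16$, the worst-case price on $n$ elements is $\Theta(nJ_*)$, where $J_*=\min\{n,R/\varepsilon\}$. The lower bound covers biased, adaptive, randomly stopped procedures and answers the question negatively. Moreover, the known estimator that rounds the iterate to create ties is optimal, up to constants, at every point farther than $16\varepsilon/R$ from the boundary of the cube. Restricting the objective does help. For polynomials of fixed degree $d\ge2$, the worst-case price is $\Theta(n\log^{2d-2}J_*)$. For graph cuts this gives error $O(n\log n/\sqrt T)$ from $T$ comparisons, with no ties. Our lower bounds concern individual oracle calls and are not minimax lower bounds for optimization.

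## 1 INTRODUCTION

A system that selects bundles, summaries or segmentations often learns only which of two candidates a user prefers. When the loss is submodular, the usual method runs stochastic descent on its Lovász extension. Each step then has to convert a few noisy winners into a direction in $\mathbb R^n$.

Anonymous (2026), which we call *Ties*, prices this conversion for one target. At a point whose equal coordinates form blocks of sizes $m_j$, regular and locally unbiased reconstruction of the block-averaged subgradient costs order $(\sum_j\sqrt{m_j})^2$. Rounding the iterate merges blocks and leads to error $O(\min\{n^{2/3}T^{-1/3},n^{3/2}T^{-1/2}\})$ after $T$ duels.

That lower bound leaves two ways out. The first is to ask for less, since descent tests a direction only against the minimizers. Section 6.3 and Appendix B.1 of *Ties* ask whether a direction of this weaker kind can be obtained with $\widetilde O(1)$ duels, second moment $\widetilde O(n)$ and slack $\widetilde O(n/\sqrt T)$. The second is to know more about the objective. The lower bound lets all $2^n$ set values vary, whereas the graph cuts in the experiments of *Ties* have only pairwise interactions. How much can either route save?

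We settle both questions for guarantees that hold on each call. Asking for less saves at most a constant factor over rounding in the worst case. Bounded interaction order replaces the number of tie blocks by a power of its logarithm, and we find the exact power.

**Contributions.** The slope $b$ and range $R$ are fixed, and $\varepsilon\le R/16$.

- **The tie law holds for every minimizer-directed oracle.** At each point farther than $16\varepsilon/R$ from the boundary, the price is $\Theta((\sum_j\sqrt{m_j})^2)$, with blocks formed at resolution of order $\varepsilon/R$. No unbiasedness or regularity is assumed (Theorem 5).
- **The proposed oracle does not exist.** The worst-case price is $\Theta(n\min\{n,R/\varepsilon\})$. No choice of oracle improves the curve of *Ties* through the standard descent bound (Corollaries 6 and 10).
- **A law for interaction order.** At fixed order $d\ge2$, the worst-case price is $\Theta(n\log^{2d-2}J_*)$. Order $\lceil\log_2J_*\rceil$ already forces the full price (Theorem 9 and Corollary 6).
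- **Fast descent without ties.** On graph cuts, unrounded descent with a new estimator comes within a factor $O(\log n)$ of the minimax error (Corollary 11).

## 2 BACKGROUND

**Noisy submodular minimization.** Hazan & Kale (2012) estimate a greedy subgradient from one value, with second moment $O(n^2)$. For noisy values, Ito (2019) proves error $O(n^{3/2}/\sqrt T)$ and a lower bound of order $n/\sqrt T$. Sho & Ito (2026) introduce the dueling model, and *Ties* improves their sigmoid rate. With exact values, reusing information along the trajectory gives much smaller variance (Chakrabarty et al., 2017; Axelrod et al., 2020).

**Limits of biased directions.** Hu et al. (2016) take the bias–variance tradeoff of a gradient oracle as given and bound the resulting optimization error. We ask which tradeoffs duels can realize at all. Rajaraman & Han (2026) show that convex bandits on a ball are harder than linear ones, using functions that are not Lovász extensions. The closest result is Theorem 5 of *Ties*, whose Cramér–Rao argument needs a prescribed linear target. A minimizer-directed oracle has no such target.

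**Borrowed tools.** Our information bound is a coordinate-flip argument in the style of Assouad (see Tsybakov, 2009). Our estimator combines the Shapley weights and scalar primitive of *Ties* with dyadic prefix decompositions, familiar from private counting (Dwork et al., 2010), and biased Fourier coefficients (O'Donnell, 2014). The low-order hard instances are inspired by quantum ordered search. Farhi et al. (1999) obtain a logarithmic amplitude gain from one query and compose searches digit by digit, and Høyer et al. (2002) use Hilbert's inequality for that problem. The same logarithm governs triangular truncation (Kwapień & Pełczyński, 1970).

## 3 SETTING

Let $n\ge2$, and write $s_u=\mathbf 1\{u\in S\}$ for $S\subseteq[n]$. The *order* of a set function is the degree of its multilinear polynomial in these variables. Let $\mathcal F_d$ consist of the submodular functions of order at most $d$ with $\max F-\min F\le R$. The class $\mathcal F_2$ contains the directed and undirected graph cuts with unary terms that have this range. The class $\mathcal F_n$ has no order restriction.

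The Lovász extension
$$f(x)=\int_0^1F(\{u:x_u\ge t\})\,dt$$
is convex on $[0,1]^n$ and has the same minimum as $F$ (Lovász, 1983). A duel $(A,B)$ returns an independent bit with mean $\sigma(b(F(A)-F(B)))$, where $\sigma(u)=1/(1+e^{-u})$. The learner knows $b$, $R$ and $d$.

An *oracle at $y$ with slack $\varepsilon$* is a randomized procedure that makes $N$ adaptively chosen duels, where $N$ is a stopping time, and returns $G\in\mathbb R^n$ satisfying
$$f(y)-f(x^\star)\le\langle\mathbb E_FG,\;y-x^\star\rangle+\varepsilon\tag{1}$$
for all $F\in\mathcal F_d$ and all minimizers $x^\star$ of $f$ on the cube. We require
$$Q=\sup_{F\in\mathcal F_d}\mathbb E_FN,\qquad V=\sup_{F\in\mathcal F_d}\mathbb E_F\|G\|_2^2$$
to be finite. The *price* $\mathcal P_d(y,\varepsilon)$ is the infimum of $QV$ over such oracles, and $\mathcal P_d(\varepsilon)=\sup_y\mathcal P_d(y,\varepsilon)$. Put $J_*=\min\{n,R/\varepsilon\}$, with $J_*=n$ when $\varepsilon=0$.

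This product controls descent. Suppose the same $Q,V,\varepsilon$ are valid at every point. Then $K$ projected steps of size $\sqrt{n/(VK)}$, followed by averaging and threshold rounding, give the standard bound
$$\mathbb E[F(\widehat S)-\min F]\le\varepsilon+\sqrt{nV/K}\tag{2}$$
using at most $KQ$ duels in expectation.

We use three facts from *Ties* (its Section 3, Proposition 1, Lemmas 2 and 14, and Theorem 3). Let $x$ have tie blocks $B_j$ of sizes $m_j$, listed by decreasing value. Let $H_j$ be the union of the blocks before $B_j$.

- **(T1)** Repeated duels of one pair $(A,B)$ give $Z$ with $\mathbb EZ=F(A)-F(B)$ and $\mathbb EZ^2\le V_{b,R}$, at expected cost $c_{b,R}$. Both constants depend only on $b,R$.
- **(T2)** There are random subsets $U_j\subseteq B_j$ and weights $\psi_j(U_j)\in\mathbb R^{B_j}$, not depending on $F$, with $\mathbb E\|\psi_j(U_j)\|_2^2\le36m_j$. The vectors $\mathbb E[(F(H_j\cup U_j)-F(H_j))\psi_j(U_j)]$ concatenate to the *canonical subgradient* $q_x\in\partial f(x)$, and $\|q_x\|_1\le2R$.
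- **(T3)** There is an unbiased estimator of $q_x$ with expected cost $c_{b,R}$ and second moment at most $36V_{b,R}(\sum_j\sqrt{m_j})^2$.

## 4 THE PRICE OF A MINIMIZER-DIRECTED ORACLE

### 4.1 Achievability by rounding

Let $\mathrm{rd}_L(y)$ round each coordinate to the nearest multiple of $1/L$, with halves rounded up. If $m_a$ coordinates are sent to $a/L$, define
$$W_L(y)=\sum_{a=0}^{L}\sqrt{m_a},\qquad W_L^\circ(y)=\sum_{a=1}^{L-1}\sqrt{m_a}.$$
In our terms, the method of *Ties* reads as follows.

**Proposition 1 (Rounded oracle).** *Any unbiased estimator of the canonical subgradient at $\mathrm{rd}_L(y)$ satisfies (1) at $y$ with slack $2R/L$. Hence $\mathcal P_d(y,2R/L)\le36c_{b,R}V_{b,R}W_L(y)^2$.*

### 4.2 Impossibility from a ladder of hidden constraints

Condition (1) leaves the mean of $G$ largely free. It still forces $G$ to correlate with any hidden bits that move a minimizer. The next lemma limits that correlation.

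**Lemma 2 (Flip inequality).** *Suppose $F_\theta=F_0+\sum_{i\in I}\theta_iw_i\phi_i$ belongs to $\mathcal F_d$ for every $\theta\in\{0,1\}^I$, where $I\subseteq[n]$. For numbers $\delta_i>0$, put $\Lambda=\max_S\sum_i\delta_i^2w_i^2\phi_i(S)^2$. For uniform $\theta$, every procedure with parameters $Q,V$ satisfies*
$$\mathbb E\sum_{i\in I}\delta_i(2\theta_i-1)G_i\le b\sqrt{\Lambda QV/2}.$$

We therefore want many bits that all move one minimizer, although each set reveals only a few of them.

A *ladder at $y$ with clearance $h>0$* consists of distinct *markers* $z_1,\dots,z_{J-1}\in[n]$ and disjoint, possibly empty groups $I_1,\dots,I_J$ of other elements. The heights $\lambda_j=y_{z_j}$ are decreasing. By convention $\lambda_0=1$, $\lambda_J=0$ and $s_{z_J}\equiv0$. Each $i\in I_j$ must satisfy
$$\delta_i:=y_i-\lambda_j\ge h,\qquad y_i+\delta_i\le\lambda_{j-1}.$$
The *width* of the ladder is $W=\sum_j\sqrt{|I_j|}$. For $i\in I_j$, a set is *$i$-ordered* if it meets the list
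$$z_1,\dots,z_{j-1},\ i,\ z_j,\dots,z_{J-1}\tag{3}$$
in a prefix.

A *$(d,\Gamma,\kappa)$-gate* for the ladder consists of set functions $\Psi_1,\dots,\Psi_J$ and, for each $j$ and $i\in I_j$, functions $\phi_i,C_i$ of order at most $d$, such that:

- **(G1)** Both $C_i$ and $C_i+\phi_i$ are submodular with values in $[0,\Gamma]$.
- **(G2)** On $i$-ordered sets, $C_i=0$ and $\phi_i=s_i-s_{z_j}$.
- **(G3)** On all sets, $|\phi_i|\le|\Psi_j|$ and $\sum_j\Psi_j^2\le\kappa$.

**Lemma 3 (Ladder bound).** *If a ladder at $y$ has clearance $h$, width $W$ and a $(d,\Gamma,\kappa)$-gate, then*
$$\mathcal P_d(y,\varepsilon)\ge\frac{W^2}{8b^2\kappa}\qquad\text{for }0\le\varepsilon\le\frac{Rh}{4\Gamma}.$$

*Idea.* A hidden bit decides whether coordinate $i$ is penalized for exceeding its marker $z_j$. One minimizer lowers every penalized coordinate by $\delta_i$ and raises every other group coordinate by $\delta_i$. The oracle must correlate with all these moves, while (G3) limits what a duel can see. See Appendix A.3.

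**Lemma 4 (Binary-search gate).** *Every ladder with $J$ groups has a $(1+\lceil\log_2J\rceil,\,2,\,1)$-gate.*

*Idea.* The objective runs a binary search on the markers in the queried set and exposes only the group where the search ends. Directed hyperedges implement this submodularly. See Appendix A.4.

**Theorem 5 (Price at a given point).** *Let $y\in[0,1]^n$, let $L\ge2$ be an integer, and let $d\ge1+\lceil\log_2\min\{n,L\}\rceil$. Then*
$$\mathcal P_d(y,\varepsilon)\ge\frac{W_L^\circ(y)^2}{512\,b^2}\quad\text{if }\varepsilon\le\frac R{16L},$$
$$\mathcal P_d(y,\varepsilon)\le2340\,c_{b,R}V_{b,R}\,W_L(y)^2\quad\text{if }\varepsilon\ge\frac R{32L}.$$
*In particular, suppose all coordinates of $y$ lie in $(16\varepsilon/R,\,1-16\varepsilon/R)$. Then*
$$\mathcal P_n(y,\varepsilon)=\Theta_{b,R}\Big(\big(\textstyle\sum_j\sqrt{m_j}\big)^2\Big),$$
*where the $m_j$ are the tie-block sizes of $\mathrm{rd}_{\lfloor R/(16\varepsilon)\rfloor}(y)$ if $\varepsilon>0$, and of $y$ itself if $\varepsilon=0$.*

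Some boundary condition is necessary. At a vertex $y$, the constant $G=R(2y-\mathbf 1)$ satisfies (1) without any duels, because $f$ is $R$-Lipschitz in $\ell_1$.

**Corollary 6 (Worst-case price).** *For $0\le\varepsilon\le R/16$ and $d\ge\log_2J_*$,*
$$\frac{nJ_*}{512\,b^2}\le\mathcal P_d(\varepsilon)\le108\,c_{b,R}V_{b,R}\,nJ_*.$$

Take $T=n^{2+c}$ with fixed $0<c\le2$. Slack $\widetilde O(n/\sqrt T)$ then forces price $\widetilde\Omega(n^{1+c/2})$. The per-call oracle proposed in *Ties* would have price $\widetilde O(n)$, so it does not exist.

## 5 ONE CURVE OF INTERACTION ORDERS

The binary-search gate has logarithmic order. We now determine the price below that order. Write $k=d-1$ and $D_{p,k}=\sum_{r=0}^k\binom pr$.

### 5.1 Achievability with one shared pair

**Theorem 7 (Shared-pair estimator).** *Let $F\in\mathcal F_d$, let $x$ have $J$ tie blocks, and put $p=\lceil\log_2J\rceil$. One call of (T1) on one random pair gives $\widehat q$ with*
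$$\mathbb E\widehat q=q_x,\qquad\mathbb E\|\widehat q\|_2^2\le192\,V_{b,R}\,n\,(4^kD_{p,k})^2.$$

*Idea.* Each prefix $H_j$ is a union of at most $p$ dyadic pieces, and a monomial that touches $B_j$ touches at most $k$ of them. After guessing their scales, we can sense all relevant blocks with the same random set. The block costs then add as $\sum_jm_j$ in place of $(\sum_j\sqrt{m_j})^2$. See Appendix A.6.

The estimator needs the bound $d$, but not the identity of the interacting elements.

### 5.2 Impossibility from signed search

A binary search that reads $k$ markers separates only $2^k$ groups. Signed averages of the markers do much better, because their values cancel on most groups.

**Lemma 8 (Signed gate).** *Let $k\ge1$ and $M\ge2$ be integers, and let $d=k+1$. Every ladder with $J=M^k$ groups has a $\big(d,\ 2d^2,\ J(\pi/\ln M)^{2k}\big)$-gate.*

*Idea.* Replace each test in an $M$-ary search by a discrete Hilbert transform of the markers. A directed cut of bounded total weight restores submodularity. See Appendix A.7.

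**Theorem 9 (Order law).** *Let $0\le\varepsilon\le R/16$, $\ell=\log_2J_*$ and $1\le k=d-1\le\ell$. Then*
$$\frac n{16b^2}\Big(\frac{\ell}{19k}\Big)^{2k}\le\mathcal P_d(\varepsilon)\le192\,c_{b,R}V_{b,R}\,n\Big(\frac{22\,\ell}{k}\Big)^{2k}.$$

Corollary 6 covers all larger orders. Together they give $\mathcal P_d(\varepsilon)=\Theta_{b,R,d}(n\log^{2d-2}J_*)$ for each fixed $d\ge2$. For pairwise objectives, the exact greedy vector is available at price $O_{b,R}(n\log^2n)$. No zero-slack minimizer-directed oracle improves this order in the worst case.

## 6 HOW FAR THE LIMIT REACHES

### 6.1 Consequences for descent

**Corollary 10 (Best descent bound).** *Consider oracles for $\mathcal F_n$ with the same $Q,V,\varepsilon$ at every point. Whenever $KQ\le T$, the right side of (2) is*
$$\Omega_{b,R}\big(\min\{1,\ n^{2/3}T^{-1/3},\ n^{3/2}T^{-1/2}\}\big).$$

This is the curve in Theorem 8 of *Ties*, including its change of branch at $T\asymp n^5$. For fixed order, the shared-pair estimator does better.

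**Corollary 11 (Descent without ties).** *For fixed $d\ge2$ and $F\in\mathcal F_d$, unrounded projected descent with the estimator of Theorem 7 and a hard cap of $T$ duels achieves*
$$\mathbb E[F(\widehat S)-\min F]=O_{b,R,d}\big(n\log^{d-1}n/\sqrt T\big).$$

Theorem 10 of *Ties* proves the minimax lower bound $\frac18\min\{R,n/(b\sqrt T)\}$ using modular functions. Corollary 11 is therefore within $O(\log^{d-1}n)$ of optimal on $\mathcal F_d$.

### 6.2 Scope of the lower bounds

**Remark 12 (Unique minimizers).** Our hard functions have many minimizers, but this is inessential. The prices are unchanged if (1) is required only of functions with a unique minimizer, with $Q$ and $V$ defined as before. See Appendix A.9.

**Remark 13 (Amortized guarantees).** *Ties* also mentions an amortized condition that bounds only the total slack along a run. Our lower bounds do not exclude it. They show that any improvement of the general curve must go beyond applying (2) to oracles with uniform per-call guarantees. They do not determine the general minimax rate.

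## 7 CONCLUSION

For general submodular objectives, pointing toward the minimizers costs as much, in the worst case, as estimating the canonical subgradient at a rounded point. The two costs also agree point by point away from the boundary of the cube. Forcing this price takes interactions of logarithmic order. At fixed order $d\ge2$, one pair can serve all blocks, and the worst-case price falls to $\Theta(n\log^{2d-2}J_*)$.

## A PROOFS

### A.1 The rounded oracle (Proposition 1)

Put $x=\mathrm{rd}_L(y)$, so $\|x-y\|_\infty\le1/(2L)$. Since $\|q_y\|_1\le2R$, we have $f(y)\le f(x)+R/L$. Since $\|q_x\|_1\le2R$,
$$f(x)-f(x^\star)\le\langle q_x,x-x^\star\rangle\le\langle q_x,y-x^\star\rangle+R/L.$$
Adding the two inequalities proves (1), and (T3) gives the price. ∎

### A.2 The flip inequality (Lemma 2)

Let $P_\theta$ be the law of the stopped transcript, including the procedure's random seed, and let $\mathbb E_\theta$ be its expectation. Let $\theta^i$ be $\theta$ with bit $i$ flipped. Write
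$$\mu_i(\theta)=\mathbb E_\theta G_i,\qquad v_i(\theta)=\mathbb E_\theta G_i^2,\qquad \mathrm{KL}_i(\theta)=\mathrm{KL}(P_\theta\|P_{\theta^i}).$$

The procedure stops almost surely under every $\theta$. The log-likelihood ratio is a sum of $N$ uniformly bounded terms, the event $\{N\ge t\}$ is decided before response $t$, and $\mathbb E_\theta N<\infty$. We may therefore take expectations term by term. The logistic log-partition function has second derivative at most $1/4$, so $\mathrm{kl}(\sigma(u)\|\sigma(u'))\le(u-u')^2/8$. This gives
$$\mathrm{KL}_i(\theta)\le\frac{b^2}8\,\mathbb E_\theta\sum_{t=1}^Nw_i^2\big(\phi_i(A_t)-\phi_i(B_t)\big)^2.\tag{4}$$
Using $(a-a')^2\le2a^2+2a'^2$, we obtain $\sum_i\delta_i^2\mathrm{KL}_i(\theta)\le b^2\Lambda Q/2$.

For densities $\rho,\rho'$, factor $\rho-\rho'=(\sqrt\rho+\sqrt{\rho'})(\sqrt\rho-\sqrt{\rho'})$. Cauchy–Schwarz and the standard bound $\int(\sqrt\rho-\sqrt{\rho'})^2\le\mathrm{KL}(\rho\|\rho')$ give
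$$|\mu_i(\theta)-\mu_i(\theta^i)|\le\sqrt{2\big(v_i(\theta)+v_i(\theta^i)\big)\,\mathrm{KL}_i(\theta)}.\tag{5}$$

Flipping bit $i$ preserves the uniform law and negates $2\theta_i-1$. Therefore
$$\begin{aligned}
\mathbb E\sum_i\delta_i(2\theta_i-1)\mu_i(\theta)
&=\tfrac12\,\mathbb E\sum_i\delta_i(2\theta_i-1)\big(\mu_i(\theta)-\mu_i(\theta^i)\big)\\
&\le\tfrac12\Big(2\,\mathbb E\sum_i\big(v_i(\theta)+v_i(\theta^i)\big)\Big)^{1/2}\Big(\mathbb E\sum_i\delta_i^2\mathrm{KL}_i(\theta)\Big)^{1/2}\\
&\le\tfrac12\sqrt{4V}\,\sqrt{b^2\Lambda Q/2}.
\end{aligned}$$
This is the claimed bound. ∎

### A.3 The ladder bound (Lemma 3)

We may assume $W>0$. Let $I=\bigcup_jI_j$ and set
$$\tau=\frac{Rh}{\Gamma W},\qquad w_i=\frac{\tau}{\delta_i\sqrt{|I_j|}}\quad(i\in I_j),\qquad F_\theta=\sum_{i\in I}w_i(C_i+\theta_i\phi_i).$$
We have $\sum_iw_i\le\tau W/h=R/\Gamma$. By (G1), $F_\theta$ is submodular with values in $[0,R]$, so it belongs to $\mathcal F_d$.

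Suppose $x\in[0,1]^n$ agrees with $y$ on the markers and has $x_i\in[\lambda_j,\lambda_{j-1}]$ for all $j$ and $i\in I_j$. Its level sets at thresholds in $(0,1]$ are $i$-ordered for every $i\in I$. Integrating (G2) over the threshold gives
$$f_\theta(x)=\sum_j\sum_{i\in I_j}w_i\theta_i(x_i-\lambda_j).\tag{6}$$

Define $x^\theta_i=y_i-(2\theta_i-1)\delta_i$ on $I$, and $x^\theta_u=y_u$ elsewhere. Formula (6) applies to both $x^\theta$ and $y$. If $\theta_i=1$, then $x_i^\theta=\lambda_j$. Hence $f_\theta(x^\theta)=0$, and $x^\theta$ is a global minimizer because $F_\theta\ge0$. For uniform $\theta$,
$$\mathbb Ef_\theta(y)=\tfrac12\sum_iw_i\delta_i=\frac{\tau W}2=\frac{Rh}{2\Gamma}\ge2\varepsilon.$$
Apply (1) at $x^\theta$ and average over $\theta$ to get
$$\frac{\tau W}4\le\mathbb E\sum_i\delta_i(2\theta_i-1)G_i.$$
By (G3), $\Lambda\le\tau^2\max_S\sum_j\Psi_j(S)^2\le\tau^2\kappa$. Lemma 2 now yields $W/4\le b\sqrt{\kappa QV/2}$, which rearranges to the claim. ∎

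### A.4 The binary-search gate (Lemma 4)

Take a binary tree of depth at most $\lceil\log_2J\rceil$ with leaves $1,\dots,J$ in order. Given $S$, descend from the root as follows. At a node whose left subtree ends with leaf $c$, go right if $z_c\in S$ and left otherwise. Let $\Psi_j(S)$ indicate that the search ends at leaf $j$. Then $\sum_j\Psi_j^2=1$.

The path to $j$ requires a set $P_j^+\subseteq\{z_c:c<j\}$ to be present and a set $P_j^-\subseteq\{z_c:c\ge j\}$ to be absent. For $j<J$, the node separating leaves $j$ and $j+1$ lies on this path, so $z_j\in P_j^-$. Also $P_J^-=\varnothing$. For $i\in I_j$, put
$$\alpha=s_i\prod_{u\in P_j^+}s_u,\qquad\beta=\prod_{u\in P_j^-}(1-s_u),$$
$$\phi_i=\alpha\beta=s_i\Psi_j,\qquad C_i=(s_i-\alpha)+(1-s_{z_j}-\beta).$$
These functions have the stated order and satisfy (G3).

Both brackets in $C_i$ take values in $\{0,1\}$. Since $\alpha$ and $\beta$ are supermodular, $C_i$ is submodular. Next,
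$$0\le C_i+\phi_i=s_i-s_{z_j}+(1-\alpha)(1-\beta)\le2.$$
The factors $1-\alpha$ and $1-\beta$ are nonnegative submodular functions of disjoint variables. The first is nonincreasing and the second is nondecreasing. Every mixed second difference of their product is therefore nonpositive, which proves (G1).

On an $i$-ordered set, $\alpha=s_i$, $\beta=1-s_{z_j}$ and $s_{z_j}\le s_i$. This proves (G2). ∎

### A.5 Pointwise and worst-case prices (Theorem 5 and Corollary 6)

**Lower bound at $y$.** Assume $W_L^\circ(y)>0$. Number the occupied rounding cells, other than those of $0$ and $1$, consecutively from highest to lowest. Some residue class $r$ modulo $4$ carries at least a quarter of $W_L^\circ(y)$. Call its cells *selected*. Choose one marker from each cell in the class $r+2$.

The marker heights, together with $1$ and $0$, cut $[0,1]$ into $J\le\min\{n,L\}$ gaps. Distinct selected cells lie in distinct gaps. A whole cell separates each selected cell from every marker, and interior cells are at least $1/(2L)$ from $0$ and $1$. So every selected coordinate is at least $1/(2L)$ from both ends of its gap.

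Split the coordinates of each selected cell into those at or below the midpoint of its gap and those above. Since $\sqrt{a+a'}\le\sqrt a+\sqrt{a'}$, the square roots of the sizes sum to at least $W_L^\circ(y)/8$ for either the lower parts or the upper parts. The lower parts form a ladder at $y$, and the upper parts form a ladder at $\mathbf 1-y$. Both have clearance $1/(2L)$.

The points $y$ and $\mathbf 1-y$ have the same price. Indeed, replacing $F(S)$ by $F([n]\setminus S)$ preserves $\mathcal F_d$ and replaces $f(x)$ by $f(\mathbf 1-x)$. An oracle transfers by complementing its queries and negating its output. Lemmas 3 and 4 therefore give price at least $(W_L^\circ(y)/8)^2/(8b^2)$ whenever $\varepsilon\le R/(16L)$.

**Upper bound at $y$.** Apply Proposition 1 with grid $64L$. Each cell of $\mathrm{rd}_L$ meets at most $65$ cells of the finer grid. Subadditivity of the square root and Cauchy–Schwarz give $W_{64L}(y)\le\sqrt{65}\,W_L(y)$, and $36\cdot65=2340$.

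**Interior points.** If $\varepsilon>0$, the hypothesis on $y$ forces $\varepsilon<R/32$. Then $L=\lfloor R/(16\varepsilon)\rfloor\ge2$ satisfies $R/(32L)\le\varepsilon\le R/(16L)$. No coordinate rounds to $0$ or $1$, so $W_L^\circ(y)=W_L(y)$ and the two bounds match. If $\varepsilon=0$, take $L$ so large that distinct values of $y$ occupy distinct interior cells. This gives the lower bound, and (T3) gives the upper bound.

**The uniform ladder.** Let $J=1$ or $J\le n/4$. Place markers at heights $\lambda_j=1-j/J$. Give each group $\lfloor(n-J+1)/J\rfloor\ge n/(2J)$ elements, at height $\lambda_j+1/(2J)$. Set the remaining coordinates arbitrarily. This ladder has
$$h=\frac1{2J},\qquad W^2\ge\frac{nJ}2.\tag{7}$$

**Worst case.** Take $J=\max\{1,\lfloor J_*/16\rfloor\}\ge J_*/32$. Then (7) applies, $\varepsilon\le R/(16J)$, and $1+\lceil\log_2J\rceil\le d$. Lemmas 3 and 4 give price at least $nJ/(16b^2)\ge nJ_*/(512b^2)$.

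For the upper bound, use $x=y$ if $J_*=n$, and $x=\mathrm{rd}_{\lceil2R/\varepsilon\rceil}(y)$ otherwise. In both cases $q_x$ has slack at most $\varepsilon$ at $y$, and $x$ has at most $3J_*$ blocks. Thus $(\sum_j\sqrt{m_j})^2\le3nJ_*$, and (T3) finishes the proof. ∎

### A.6 The shared-pair estimator (Theorem 7)

**Step 1, expand the prefixes.** Number the blocks $0,\dots,J-1$. Write each index with $p$ binary digits, most significant first. If digit $a$ of $j$ is $1$, let $H_{j,a}$ be the union of the blocks whose indices agree with $j$ before digit $a$ and have digit $a$ equal to $0$. For each $j$, these sets partition $H_j$.

Given disjoint sets $E_1,\dots,E_r$, attach a switch $X_e\in\{0,1\}$ to each. The function $F(\bigcup_{e:X_e=1}E_e)$ is a multilinear polynomial of degree at most $d$ in the switches. Let $\Delta(E_1,\dots,E_r)$ be its coefficient of $X_1\cdots X_r$. This coefficient vanishes if $r>d$. It is unchanged if further disjoint sets are given their own switches.

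For $U\subseteq B_j$, expand the polynomial for $U$ and all the $H_{j,a}$ to get
$$F(H_j\cup U)-F(H_j)=\sum_{\Sigma}\Delta\big(U,(H_{j,a})_{a\in\Sigma}\big).\tag{8}$$
The sum is over $\Sigma\subseteq[p]$ with $|\Sigma|\le k$ for which $j$ is *active*, meaning that all digits of $j$ in $\Sigma$ equal $1$.

**Step 2, share the switches.** Fix $\Sigma$ of size $r\le k$, and fix subsets $U_j\subseteq B_j$ for the active $j$. The *pieces* are these $U_j$, one for each active $j$ even if empty, together with the distinct sets $H_{j,a}$ with $j$ active and $a\in\Sigma$.

The pieces are pairwise disjoint. Suppose block $j'$ lies in such an $H_{j,a}$. Then $a$ is the first position in $\Sigma$ where $j'$ has a zero. So $j'$ is inactive, and it determines both $a$ and the digits before $a$, hence the set $H_{j,a}$.

Switch each piece $E$ on independently with probability $t\in[1/4,3/4]$. Let $X_E$ be its switch, and let $S$ be the union of the pieces that are on. For active $j$, put $\mathcal E_j=\{U_j\}\cup\{H_{j,a}:a\in\Sigma\}$ and
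$$\chi_j=\prod_{E\in\mathcal E_j}\frac{X_E-t}{t(1-t)}.$$
Each factor has mean $0$, and its product with $X_E$ has mean $1$. Consider $\chi_j$ times the monomial indexed by a set $\mathcal E$ of pieces. Its expectation is $t^{|\mathcal E|-r-1}$ if $\mathcal E\supseteq\mathcal E_j$, and zero otherwise.

Consequently $\mathbb E[(F(S)-F(\varnothing))\chi_j]$ is a polynomial in $t$ of degree at most $k-r$. Its constant term is the summand of (8) indexed by $\Sigma$, with $U=U_j$. Also
$$\mathbb E\chi_j^2=(t(1-t))^{-(r+1)}\le(16/3)^{r+1}.$$

**Step 3, extrapolate to $t=0$.** Put $m=k-r$. If $m=0$, use the single node $t_0=1/2$ with weight $\omega_0=1$. Otherwise use the nodes $t_\nu=\frac12+\frac14\cos(\nu\pi/m)$ for $0\le\nu\le m$, and let $\omega_\nu$ be their Lagrange weights for evaluation at $0$.

These weights alternate in sign because $0$ lies below every node. The Chebyshev polynomial $\mathsf T_m(4t-2)$ equals $(-1)^\nu$ at $t_\nu$. Hence, in both cases,
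$$\Omega:=\sum_\nu|\omega_\nu|=|\mathsf T_m(-2)|\le4^{k-r}.$$

**Step 4, sample.** Draw $\Sigma$ uniformly from its $D_{p,k}$ possible values. Draw $\nu$ with probability $|\omega_\nu|/\Omega$, the $U_j$ independently as in (T2), and independent switches with $t=t_\nu$. Apply (T1) to the pair $(S,\varnothing)$ to obtain $Z$. Output zero on inactive blocks, and on each active block output
$$\widehat q\,|_{B_j}=D_{p,k}\,\Omega\,\mathrm{sgn}(\omega_\nu)\,Z\,\chi_j\,\psi_j(U_j).$$
Steps 2 and 3, identity (8) and (T2) give $\mathbb E\widehat q=q_x$. The blocks occupy disjoint coordinates, so for every $\Sigma$,
$$\mathbb E\big[\|\widehat q\|_2^2\mid\Sigma\big]\le D_{p,k}^2\,16^{k-r}\,V_{b,R}\,(16/3)^{r+1}\sum_j36m_j\le192\,V_{b,R}\,n\,16^kD_{p,k}^2.$$
This proves the theorem. ∎

### A.7 The signed gate (Lemma 8)

**Step 1, signed search.** Take the complete $M$-ary tree of depth $k$ with leaves $1,\dots,J$ in order. For an internal node $v$ and $1\le c<M$, let $\xi_{v,c}=2s_{z_j}-1$, where $j$ is the last leaf under child $c$. For $1\le a\le M$, define
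$$\rho_a=\sum_{c=1}^{M-1}\frac1{|a-c-\frac12|},\qquad g_{v,a}=\frac1{\rho_a}\sum_{c=1}^{M-1}\frac{\xi_{v,c}}{a-c-\frac12}.$$
The $r$th smallest denominator in $\rho_a$ is at most $r$, so $\rho_a\ge\ln M$.

The numbers $1/(r-\frac12)$, $r\in\mathbb Z$, are the Fourier coefficients of the function $\mathrm i\pi e^{\mathrm it/2}$ on $[0,2\pi)$, which has modulus $\pi$. By Parseval, the matrix with entries $1/(a-c-\frac12)$ has operator norm at most $\pi$. This is Hilbert's inequality. It follows that $\sum_ag_{v,a}^2\le\pi^2M/\ln^2M$ on every set.

Let $\Psi_j$ be the product of the $g_{v,a}$ along the path to leaf $j$, where $a$ is the child taken at $v$. Induction on the depth gives
$$\sum_j\Psi_j^2\le(\pi^2M/\ln^2M)^k=J(\pi/\ln M)^{2k}.$$
For $i\in I_j$, put $\phi_i=(s_i-s_{z_j})\Psi_j$. It has order at most $d$, and (G3) holds.

An $i$-ordered set with $s_i\ne s_{z_j}$ contains exactly the markers $z_1,\dots,z_{j-1}$. Along the path to $j$ we then have $\xi_{v,c}=\mathrm{sgn}(a-c-\frac12)$, so $\Psi_j=1$. Thus $\phi_i=s_i-s_{z_j}$ on all $i$-ordered sets.

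**Step 2, restore submodularity.** The function $\phi_i$ is a product of $d$ affine forms in the variables of (3). Each form is bounded by $1$ in absolute value on the solid cube. The linear coefficients $\gamma_{e,u}$ of form $e$ satisfy $\sum_u|\gamma_{e,u}|\le2$. For $u\ne u'$, the product therefore obeys
$$|\partial_u\partial_{u'}\phi_i|\le a_{uu'}:=\sum_{e\ne e'}|\gamma_{e,u}||\gamma_{e',u'}|$$
on the solid cube. Integrating over a unit square gives the same bound for its discrete mixed differences.

Write $u\prec u'$ for the order in (3). Then $\sum_{u\prec u'}a_{uu'}\le2d(d-1)$. Set
$$\Phi=\sum_{u\prec u'}a_{uu'}(1-s_u)s_{u'},\qquad C_i=\Phi+(1-s_i)s_{z_j}.$$
The function $C_i$ is a nonnegative directed cut, of order at most $2\le d$, and it vanishes on $i$-ordered sets. This completes (G2). The mixed differences of $\Phi$ equal $-a_{uu'}$, so $\Phi+\phi_i$ and $C_i+\phi_i$ are submodular. Both $C_i$ and $C_i+\phi_i$ are at most $2d(d-1)+2\le2d^2$.

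**Step 3, nonnegativity.** The function $Y=\Phi+\phi_i-(s_i-s_{z_j})$ depends only on the elements of (3), is submodular, and vanishes on every prefix of (3). Build any subset of (3) by adding its elements in order. By diminishing returns, each marginal of $Y$ is at least the corresponding marginal along the prefixes, which is zero. So $Y\ge0$, and
$$C_i+\phi_i=Y+s_i(1-s_{z_j})\ge0.$$
This completes (G1). ∎

### A.8 The order law (Theorem 9)

**Upper bound.** Choose $x$ as at the end of Appendix A.5 and apply Theorem 7. If $J_*=n$, then $p\le\ell+1\le2\ell$. Otherwise $\ell\ge4$ and $p\le\ell+3\le2\ell$. Since $k\le2\ell$,
$$D_{p,k}\le\Big(\frac{2\ell}k\Big)^k\Big(1+\frac k{2\ell}\Big)^p\le\Big(\frac{2e\ell}k\Big)^k.$$
The claim follows from $8e<22$.

**Lower bound.** Suppose first that $k\ge\ell/19$. The uniform ladder with $J=1$ has a gate of order $1$ by Lemma 4. Lemma 3 gives price at least $n/(16b^2)$, which suffices.

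Now suppose $k<\ell/19$. Then $\ell>19$ and $16d^2\le64k^2\le\ell^2\le2^{\ell/2}$. Take $M=\lfloor2^{\ell/(2k)}\rfloor\ge2^{\ell/(4k)}$ and $J=M^k$. We have
$$J\le2^{\ell/2}\le\frac{J_*}{16d^2}.$$
Hence $J\le n/4$ and $\varepsilon\le R/(16d^2J)$. The latter is the slack condition of Lemma 3 for the ladder (7) and the gate of Lemma 8. Therefore
$$\mathcal P_d(\varepsilon)\ge\frac{nJ/2}{8b^2J(\pi/\ln M)^{2k}}\ge\frac n{16b^2}\Big(\frac{\ell\ln2}{4\pi k}\Big)^{2k}.$$
Finally, $4\pi/\ln2<19$. ∎

### A.9 Descent and unique minimizers (Corollaries 10 and 11, Remark 12)

For Corollary 10, the right side of (2) is at least $\varepsilon+\sqrt{n\mathcal P_n(\varepsilon)/T}$. If $\varepsilon>R/16$, this is $\Omega_R(1)$. Otherwise Corollary 6 applies. When $J_*=n$, the second term is $\Omega_b(n^{3/2}T^{-1/2})$. When $J_*=R/\varepsilon$, the sum is
$$\varepsilon+\Omega_{b,R}\big(n/\sqrt{\varepsilon T}\big)=\Omega_{b,R}\big(n^{2/3}T^{-1/3}\big).$$

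For Corollary 11, the claim is trivial if $T<2c_{b,R}$. Otherwise take $K=\lfloor T/(2c_{b,R})\rfloor\ge T/(4c_{b,R})$. Apply (2) with $\varepsilon=0$ and the bound $V=O_{b,R,d}(n\log^{2d-2}n)$ from Theorem 7. Return $\varnothing$ if the run would exceed $T$ duels. Appendix A.7 of *Ties* shows that $K$ calls of (T1) exceed this budget with probability at most $e^{-(1-\sigma(bR))T/16}$. The cap adds at most $R$ times this probability to the error, and the stated bound absorbs that term.

For Remark 12, let $S^\star$ minimize $F\in\mathcal F_d$, and for $0<\eta<1$ put
$$F_\eta(S)=(1-\eta)F(S)+\eta R\,|S\triangle S^\star|/n.$$
This function lies in $\mathcal F_d$, has the unique minimizer $S^\star$, and tends to $F$ as $\eta\to0$. The arguments for (4) and (5), applied to the pair $F_\eta,F$, give $\mathbb E_{F_\eta}G\to\mathbb E_FG$. So (1) for $F_\eta$ implies (1) for $F$ at $\mathbf 1_{S^\star}$. Every minimizer of $f$ is an average of indicators of minimizing sets, namely its level sets. Hence (1) holds at all minimizers. ∎
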